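# Near-optimal anisotropic noise can be learned privately in convex optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic noise can improve the privacy-accuracy trade-off of Langevin-type algorithms, but the best covariance depends on the loss landscape, which is itself private. We show that this covariance can be learned for almost the same privacy cost as using it. For convex, possibly nonsmooth losses in dimension $d$, with gradients in an arbitrary known set, a single algorithm matches the best diagonal covariance for every dataset. Its overhead in the privacy parameter is $e^{O(\sqrt{\log d})}$ times logarithmic factors, whereas covariances fixed in advance can lose a factor of order $\sqrt d$. It needs neither public data nor information about the landscape. When gradients are bounded per coordinate, per layer or in $\ell_q$ with $q\ge2$, a lower bound shows that it is optimal around every dataset among all private algorithms, up to the same overhead. The proof applies Gaussian hypercontractivity to the response of the minimiser to random linear perturbations.

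## 1 Introduction

A trained model can reveal whether a given record was in its training set (Shokri et al., 2017). The usual protection is to add Gaussian noise during training and to measure the remaining risk by differential privacy (DP). This noise harms accuracy much more in some directions than in others, so its covariance is an important design choice.

### 1.1 Motivation

Borovykh et al. (2023) study the anisotropic Langevin dynamics

$$dx_t=-\nabla F_D(x_t)\,dt+\Sigma^{1/2}dW_t, \tag{1}$$

where $F_D$ is the loss on a dataset $D$. Their relative entropy bound charges $|\Sigma^{-1/2}g|^2$ for a change $g$ in the gradient, and they minimise this charge over diagonal $\Sigma$ with a given trace. They close by speculating that more can be gained by finding the directions in parameter space that matter most.

The trace measures the damage done by the noise only when the landscape is round. In general the damage depends on the shape of the set of near-minimisers of $F_D$. This creates a circular problem: choosing $\Sigma$ requires knowing that shape, and exploring it privately seems to require a good $\Sigma$. Moreover, a nonsmooth loss has no Hessian to estimate. We ask whether one private algorithm can nevertheless do as well, on every dataset, as if it had been given the best covariance.

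### 1.2 Contribution

Let $\mu_*(D,r)$ be the privacy cost of accuracy $r$ on $D$ under the best diagonal covariance; it is defined in (3). Our main result, Theorem 2.3, gives an algorithm that reaches accuracy $r$ whenever its privacy parameter is at least $d^{o(1)}\mu_*(D,r)$, up to logarithmic factors. It is told neither $r$ nor $\mu_*$, and it may publish the covariance it finds.

Two supporting results put this in context. Proposition 1 shows that covariances fixed in advance can lose a factor of order $\sqrt d$. Proposition 2 shows that, for the common forms of gradient bound, no private algorithm improves on $\mu_*$ by more than logarithmic factors.

**Related work:** Talwar et al. (2014) bound the excess risk through the Gaussian width of a known constraint set. Asi, Feldman et al. (2021) and Gopi et al. (2023) give worst-case rates in non-Euclidean norms. Nikolov and Tang (2023) optimise the noise covariance for mean estimation with a known error norm. Asi, Duchi et al. (2021) and Dagan et al. (2024) shape the noise to the magnitudes of the gradients or the data. We instead take the gradient set as known and adapt to the landscape.

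Other methods exploit the landscape through greedy coordinate selection for smooth losses (Mangold et al., 2023) or through synthetic or public data (Molina Van den Bosch et al., 2026). Closest to our aim are Asi and Duchi (2020), who obtain instance optimality in one dimension, and Asi, Levy and Duchi (2021), who adapt to a scalar growth exponent using isotropic noise.

Our inner solver is the localisation scheme of Feldman et al. (2020). The lower bound adapts the volume estimates of Dadush et al. (2018), in the spirit of Hardt and Talwar (2010). The use of hypercontractivity to discard rarely active coordinates goes back to Kahn et al. (1988) and Friedgut (1998). The new part is the procedure that learns the covariance, together with its analysis.

**Notation and conventions:** The domain $\mathcal X$ and the gradient set $G=-G$ are public, compact, convex subsets of $\mathbb R^d$ with nonempty interior. A record is a convex function $f:\mathbb R^d\to\mathbb R$ whose subgradients lie in $G$. Datasets are adjacent if they differ by adding or removing one record. We put

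$$F_D=\sum_{f\in D}f,\qquad K_r=K_r(D)=\{x\in\mathcal X:\ F_D(x)\le\min_{\mathcal X}F_D+r\},$$

and call the points of $K_r$ the $r$-minimisers. The usual excess empirical risk is $r/|D|$. By convexity,

$$K_{tr}-K_{tr}\subseteq t(K_r-K_r)\qquad(t\ge1). \tag{2}$$

We write $Z$ for a standard Gaussian vector, $\odot$ for the entrywise product, and $u_I$ for $u$ with the coordinates outside $I$ set to zero. A diagonal covariance is described by its precisions $p_i=1/\Sigma_{ii}$. Define

$$\|p\|_G=\max_{g\in G}\sum_ip_ig_i^2,\qquad \omega_r(p)=\frac1r\,\mathbb E\max_{x,x'\in K_r}\langle \Sigma^{1/2}Z,\,x-x'\rangle,$$

$$\mu_*(D,r)=\min_{p>0}\ \|p\|_G^{1/2}\,\omega_r(p). \tag{3}$$

The quantity $\|p\|_G$ is the worst-case privacy charge in (1). The quantity $\omega_r(p)$ is the relative amount by which the noise tilts the loss across $K_r$. The product in (3) is invariant under rescaling $p$, and the minimum is attained because $G$ and $K_r$ have nonempty interior. By (2), $\omega_r$ and $\mu_*$ are nonincreasing in $r$. Also $\omega_{r/2}\le2\omega_r$.

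An algorithm is $\mu$-GDP if its outputs on adjacent datasets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Adding $\sigma Z$ to a statistic of Euclidean sensitivity $s$ is $(s/\sigma)$-GDP, and squared parameters add under adaptive composition (Dong et al., 2022).

We use three standard Gaussian facts, where $\|\cdot\|$ is any seminorm.

- **(G1)** $\mathbb E\|a\odot Z\|$ is nondecreasing in each $|a_i|$. In particular $\omega_r(p)$ is nonincreasing in $p$.
- **(G2)** The Lipschitz constant of $\|\cdot\|$ is at most $\sqrt{\pi/2}\,\mathbb E\|Z\|$. Hence $\mathbb P(\|Z\|>t\,\mathbb E\|Z\|)\le e^{-(t-1)^2/\pi}\le e^{-t}/t$ for $t\ge7$.
- **(G3)** Let $\mathsf T$ multiply Hermite polynomials of degree $k$ by $2^{-k/2}$. Then $\|\mathsf T\varphi\|_{L^2}\le\|\varphi\|_{L^{3/2}}$ (Nelson, 1973).

## 2 A private algorithm that learns its noise covariance

We first describe how to minimise with a given covariance. Let $H$ be convex and continuous on a compact convex set $\mathcal Y$ in $\mathbb R^d$ or $\mathbb R^{2d}$. Given parameters $J,\Gamma,\theta,\sigma$, put $\eta_k=2^{1-k}\Gamma^2/\theta$. Starting from a public $z_0\in\mathcal Y$, iterate for $k=0,\dots,J-1$

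$$x_k=\arg\min_{x\in\mathcal Y}\Big\{H(x)+\frac{|x-z_k|^2}{2\eta_k}\Big\},\qquad z_{k+1}=x_k+\eta_{k+1}\sigma Z_{k+1}. \tag{4}$$

Let $\mathrm{Solve}(H)$ be the projection of $z_J$ onto $\mathcal Y$. In the smooth unconstrained case (4) reads $x_k=x_{k-1}-\eta_k\nabla H(x_k)+\eta_k\sigma Z_k$. It is thus an implicit discretisation of Langevin dynamics with decreasing step size and temperature.

**Lemma 2.1.** *Let $J\ge7$, $\sigma\le1$ and $2^J\ge8Jd\,\Gamma^3/\theta^2$.*

*(a) If $H$ changes by an $s$-Lipschitz function between adjacent datasets, then $\mathrm{Solve}(H)$ is $(2s\sqrt J/\sigma)$-GDP.*

*(b) Suppose the diameter of $\mathcal Y$ and the Lipschitz constant of $H$ are at most $\Gamma$. Let $\tau\ge\theta$, and let $w=\mathbb E\max\langle Z,x-x'\rangle$, the maximum being over $\tau$-minimisers $x,x'$ of $H$. If $\sigma w\le\tau/(4J^2)$, then $\mathrm{Solve}(H)$ is a $\tau$-minimiser with probability at least $1-e^{-J}$.*

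Appendix A.1 gives the proof. We always run the solver in *$(p,r)$-coordinates*: $x_i$ is replaced by $x_i/(r\sqrt{p_i})$, and the loss by

$$F=(F_D-\min_{\mathcal X}F_D)/r .$$

The additive constant does not affect (4). In these coordinates every record is $\|p\|_G^{1/2}$-Lipschitz, the set $K_r$ becomes $K_1$, and

$$\omega_r(p)=\mathbb E\|Z\|_*,\qquad\text{where}\quad\|y\|_*=\max_{x,x'\in K_1}\langle y,x-x'\rangle .$$

**Parameters.** Let $S_i=\max_{g\in G}|g_i|$ and $\Delta=\max_{x,x'\in\mathcal X}\sum_iS_i|x_i-x_i'|$. The inputs are a privacy level $\mu\le1$, a failure probability $\beta\le1/2$, a bound $n$ on the dataset size, and a smallest accuracy of interest $0<r_0\le\Delta$. Set

$$L=\big\lceil\sqrt{\log_2(2d)}\,\big\rceil,\quad \Omega=16\cdot8^L,\quad Q=2^{L+14},\quad \gamma=\frac1{J\Omega},\quad \theta=\frac{\gamma^2}{60Q},\quad \sigma=\frac{\theta^4}{24J^2\Omega},$$

$$m=\lceil J/\theta^3\rceil,\quad N=JLm,\quad c=\frac{\mu^2\sigma^2}{500JN^2},\quad \rho=\frac{\Delta}{r_0}\sqrt{\frac dc},\quad \Gamma=2(n+Jd+d\rho).$$

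Here $J$ is the least integer $J\ge7$ for which

$$2^J\ge 8JLd\,\Gamma^3/(\beta\theta^3). \tag{5}$$

The right side is polynomially bounded in $J,n,d,\Delta/r_0,1/\mu$ and $1/\beta$. Therefore $J=O(\log(nd\Delta/(r_0\mu\beta)))$.

**Algorithm 1.** Start with $p_i=c/(dS_i^2)$. For $r=2^{J-1}r_0,\dots,2r_0,r_0$, perform the following *round* in $(p,r)$-coordinates.

1. Set $I=\{1,\dots,d\}$.
2. For $j=0,\dots,L-1$, put $s=8^{-j}$ and $\lambda=Q^j/d$. Run $m$ independent *probes*, and then delete from $I$ every coordinate flagged by one of them. A probe does the following.
   - Draw $Z$ and put $y=\frac14(sZ_I+\gamma Z_{I^c})$.
   - Compute $(\hat x,\hat x')=\mathrm{Solve}(H)$ on $\mathcal X\times\mathcal X$ and put $\hat U=\hat x-\hat x'$, where
   $$H(x,x')=F(x)+F(x')-\langle y,x-x'\rangle+\frac{|x-x'|^2}{2\lambda}.$$
   - Find $v\in[0,1]^d$ minimising $\sum_{i\in I}(1-v_i)\hat U_i^2$ subject to $\|p\odot v\|_G\le c$.
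   - Flag the set $B=\{i:v_i\ge1/2\}$.
3. Multiply $p_i$ by $16$ for every $i\notin I$.

After the last round, output $p$ and $\mathrm{Solve}(F)$, computed in $(p,r_0)$-coordinates.

A probe pulls two copies of the model apart with a random force and flags the coordinates that give way. The noise on those coordinates is then reduced. Each round halves $\omega_r(p)$, which makes the probes accurate at the next level $r/2$. This breaks the circularity described in Section 1.1.

To analyse a round, define

$$\Phi(u)=\min\{F(x)+F(x'):\ x,x'\in\mathcal X,\ x-x'=u\},$$

with value $+\infty$ outside $\mathcal X-\mathcal X$. This function is closed, convex and even, and $\Phi\ge\Phi(0)=0$. With $\Phi^*$ its convex conjugate, put

$$\Psi_\lambda(y)=\max_u\Big\{\langle y,u\rangle-\Phi(u)-\frac{|u|^2}{2\lambda}\Big\}=\min_\zeta\Big\{\Phi^*(y-\zeta)+\frac\lambda2|\zeta|^2\Big\}. \tag{6}$$

The function $\Psi_\lambda$ is convex and even, vanishes at $0$, and satisfies $0\le\Psi_\lambda\le\Phi^*$. The maximum in (6) is attained at $U=\nabla\Psi_\lambda(y)$ and the minimum at $U/\lambda$. The Hessian of $\Psi_\lambda$ exists almost everywhere and has eigenvalues in $[0,\lambda]$.

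The next lemma is the core of the argument. It shows that deleting the flagged coordinates lets us multiply $\lambda$ by the large factor $Q$, while dividing the force $s$ only by $8$.

**Lemma 2.2.** *Let $|D|\le n$, and consider a round that starts with $\|p\|_G\le1$, $\omega_r(p)\le\Omega$ and $\mu_*(D,r)\le\theta\sqrt c/J$. Suppose that at some $j$*

$$\mathbb E\,\Psi_\lambda(sZ_I)\le1 .$$

*Then, with probability at least $1-de^{-J}$, the set $I'$ left after the $m$ probes satisfies*

$$\mathbb E\,\Psi_{Q\lambda}\big(\tfrac s8Z_{I'}\big)\le1,$$

*where the expectation is over a fresh $Z$.*

*Proof.* In the present coordinates $\mathcal X$ has diameter at most $\rho$ and $F$ is $n$-Lipschitz, so $F\le\Gamma^2$. By (2), $\Phi^*(y)\le\|y\|_*$ when $\|y\|_*\le1$, and $\Phi^*(y)\le\Gamma^2\|y\|_*$ for all $y$. For a centred Gaussian vector $Y$, (G2) and (5) therefore give

$$\mathbb E\|Y\|_*\le1/J\quad\Longrightarrow\quad\mathbb E\,\Phi^*(Y)\le1/J+2\Gamma^2e^{-J}\le1. \tag{7}$$

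Consider one probe. Write $y=a\odot Z$, where $a_i=s/4$ on $I$ and $a_i=\gamma/4\le s/4$ elsewhere. Let $U=\nabla\Psi_\lambda(y)$.

*Step 1: the probe is accurate.* We have $\mathbb E\|\gamma Z_{I^c}\|_*\le\gamma\Omega=1/J$. Convexity and (7) give

$$\mathbb E\Psi_\lambda(2y)\le\tfrac12\mathbb E\Psi_\lambda(sZ_I)+\tfrac12\mathbb E\Phi^*(\gamma Z_{I^c})\le1,\qquad \mathbb E\Psi_\lambda(y)\le\tfrac12. \tag{8}$$

Substituting $u=x-x'$ in (6) shows that

$$F(x)+F(x')+\frac{|x-x'|^2}{2\lambda}\le\Psi_\lambda(2y)+2H(x,x'). \tag{9}$$

At a minimiser of $H$ we have $H\le0$ and $x-x'=U$. Hence

$$\mathbb E\Phi(U)\le1,\qquad\mathbb E|U|^2\le2\lambda. \tag{10}$$

Except with probability $\theta^3+e^{-J}$, both $\Psi_\lambda(2y)\le\theta^{-3}$ and $|Z|\le J\sqrt d$ hold. In that case $H$ is $\Gamma$-Lipschitz, and by (9) its $\theta$-minimisers lie in $K_t\times K_t$ with $t=3\theta^{-3}$. By (2), Lemma 2.1(b) applies with $\tau=\theta$ and $w\le6\Omega\theta^{-3}$.

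Let $\mathcal F$ be the event that the solver does not return a $\theta$-minimiser. By (5), $\mathbb P(\mathcal F)\le\theta^3+2e^{-J}\le3\theta^3$. Outside $\mathcal F$, strong concavity in (6) gives

$$|\hat U-U|^2\le2\lambda\theta. \tag{11}$$

*Step 2: the response is concentrated on a cheap set.* Let $p^*$ attain (3), scaled so that $\omega_r(p^*)=1$. Put

$$B^*=\{i:\ p_i\le(J/\theta)^2p_i^*\},\qquad I^*=I\setminus B^*.$$

Then $\|p_{B^*}\|_G\le(J/\theta)^2\mu_*^2\le c$. By (G1), $\mathbb E\|Z_{I^*}\|_*\le\theta/J$.

Let $M=\nabla^2\Psi_\lambda(y)$, so that $M^2\preceq\lambda M$. The vector $U$ is odd in $Z$ and thus has mean zero. For $i\in I$, the Gaussian Poincaré inequality and integration by parts give

$$\mathbb EU_i^2\le\sum_ka_k^2\,\mathbb EM_{ik}^2\le\frac{s^2\lambda}{16}\,\mathbb EM_{ii}=\frac{s\lambda}4\,\mathbb E[Z_iU_i].$$

We sum over $I^*$ and use the Fenchel–Young inequality, (7) and (10):

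$$\mathbb E|U_{I^*}|^2\le\frac{\lambda\theta}4\Big(\mathbb E\Phi^*(Z_{I^*}/\theta)+\mathbb E\Phi(U)\Big)\le\frac{\lambda\theta}2 .$$

The indicator of $B^*$ is a feasible choice of $v$, so $|\hat U_{I\setminus B}|^2\le2|\hat U_{I^*}|^2$. By the triangle inequality, $|U_{I\setminus B}|^2\le4|U_{I^*}|^2+12|\hat U-U|^2$. With (11), this gives

$$\mathbb E\big[|U_{I\setminus B}|^2\,\mathbf 1_{\mathcal F^c}\big]\le26\lambda\theta. \tag{12}$$

*Step 3: smoothing suppresses the coordinates that are rarely flagged.* A coordinate with $\mathbb P(i\in B)>\theta^3$ survives $m$ probes with probability at most $e^{-J}$. So, with probability at least $1-de^{-J}$, every $i\in I'$ has $\mathbb P(i\in B)\le\theta^3$. Fix any such $I'\subseteq I$. From now on $Z,U,B$ refer to a fresh probe.

For $i\in I'$, the event $E_i=\{i\in B\}\cup\mathcal F$ has probability at most $4\theta^3$. Split

$$U_i=\mathbb E[U_i\mathbf 1_{E_i}\mid Z]+\mathbb E[U_i\mathbf 1_{E_i^c}\mid Z].$$

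By (G3) and Hölder's inequality, $\mathsf T$ maps the first term to a function with $L^2$ norm at most $\mathbb P(E_i)^{1/6}\|U_i\|_{L^2}$. For the second term we use that $\mathsf T$ is a contraction on $L^2$. From (10) and (12),

$$\sum_{i\in I'}\|\mathsf TU_i\|_{L^2}^2\le2(4\theta^3)^{1/3}\cdot2\lambda+2\cdot26\lambda\theta\le60\lambda\theta. \tag{13}$$

*Step 4: from small outputs to small influence.* Inequality (13) says that, after smoothing, the coordinates in $I'$ barely respond to the force. Because $U$ is a gradient, it follows that the force on $I'$ barely moves any coordinate. To make this precise, take independent standard Gaussians $Z',Z''$ and write

$$Z_i=\tfrac12Z_i'+\tfrac{\sqrt3}2Z_i''\quad(i\in I'),\qquad Z_i=Z_i''\quad(i\notin I').$$

Let $U'=\mathbb E[U\mid Z']$.

Expand the even function $\psi(z)=\Psi_\lambda(a\odot z)$ in orthonormal Hermite polynomials as $\sum_\alpha c_\alpha h_\alpha$. Only even $|\alpha|$ occur, and

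$$U_i=a_i^{-1}\partial_i\psi=a_i^{-1}\sum_\alpha c_\alpha\sqrt{\alpha_i}\,h_{\alpha-e_i}.$$

Therefore

$$\mathbb E|U'|^2=\sum_ia_i^{-2}\sum_\alpha c_\alpha^2\,\alpha_i\,4^{1-|\alpha|}\,\mathbf 1\{\operatorname{supp}(\alpha-e_i)\subseteq I'\}.$$

Every nonzero term has $|\alpha|\ge2$, and hence $\sum_{k\in I'}\alpha_k\ge1$. Using $\sum_i\alpha_i=|\alpha|\le2^{|\alpha|-1}$ and then (13),

$$\mathbb E|U'|^2\le\frac{16}{\gamma^2}\sum_{k\in I'}\sum_\alpha c_\alpha^2\,\alpha_k\,2^{1-|\alpha|}=\frac{s^2}{\gamma^2}\sum_{k\in I'}\|\mathsf TU_k\|_{L^2}^2\le\frac{60\lambda\theta}{\gamma^2}=\frac\lambda Q. \tag{14}$$

*Step 5: conclusion.* We have $\mathbb E[y\mid Z']=\frac s8Z'_{I'}$. Jensen's inequality, (6) and (8) give

$$\mathbb E\,\Phi^*\big(\tfrac s8Z'_{I'}-U'/\lambda\big)\le\mathbb E\,\Phi^*(y-U/\lambda)\le\mathbb E\Psi_\lambda(y)\le\tfrac12 .$$

Taking $\zeta=U'/\lambda$ in the formula (6) for $\Psi_{Q\lambda}$ and using (14),

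$$\mathbb E\,\Psi_{Q\lambda}\big(\tfrac s8Z'_{I'}\big)\le\frac12+\frac Q{2\lambda}\mathbb E|U'|^2\le1.\qquad\square$$

We can now state the main result.

**Theorem 2.3.** *Let*

$$\kappa=\frac{JN\sqrt{500J}}{\theta\sigma}=e^{O(\sqrt{\log(2d)})}\Big(\log\frac{2nd\Delta}{r_0\mu\beta}\Big)^{O(1)}.$$

*Algorithm 1, including its release of $p$, is $\mu$-GDP. Let $D$ be any dataset with $|D|\le n$, and let $r\ge r_0$ satisfy*

$$\kappa\,\mu_*(D,r)\le\mu .$$

*Then, with probability at least $1-\beta$, the output point is an $r$-minimiser of $F_D$ and the output precisions satisfy $\|p\|_G^{1/2}\omega_r(p)\le\mu$. The implied constants are absolute.*

*Proof.* *Privacy.* Every flagged set has $\|p_B\|_G\le2c$, so it adds at most $30c$ to $\|p\|_G$. Initially $\|p\|_G\le c$, and there are $N$ probes in total. On every dataset and at all times we thus have

$$\|p\|_G\le31Nc\le\mu^2\sigma^2\le1. \tag{15}$$

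The data enter only through $N+1$ calls to Solve. In each call one record changes the objective by a $\sqrt{2\|p\|_G}$-Lipschitz function. By Lemma 2.1(a) and composition, the squared privacy parameter is at most

$$2N\cdot\frac{8J\cdot31Nc}{\sigma^2}\le\mu^2 .$$

*One round.* Consider a round at a level $r'\ge r$ that starts with $\omega_{r'}(p)\le\Omega$. We have $\mu_*(D,r')\le\mu/\kappa=\theta\sqrt c/J$, so Lemma 2.2 is available. Its hypothesis holds at $j=0$, since $\mathbb E\Psi_{1/d}(Z)\le\mathbb E|Z|^2/(2d)=\frac12$.

Applying the lemma $L$ times shows that, except with probability $Lde^{-J}$, the final set $I$ satisfies

$$\mathbb E\Psi_\lambda(8^{-L}Z_I)\le1,\qquad\lambda=Q^L/d\ge\Omega^2 .$$

By (G2) the diameter of $K_1$ is at most $\sqrt{\pi/2}\,\Omega$. Restricting the maximum in (6) to $K_1-K_1$ then gives $\Psi_\lambda(y)\ge\|y\|_*-3$. Hence $\mathbb E\|Z_I\|_*\le4\cdot8^L=\Omega/4$. After the precisions are updated,

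$$\omega_{r'}(p)=\mathbb E\big\|Z_I+\tfrac14Z_{I^c}\big\|_*\le\Omega/2,\qquad\text{and so}\qquad\omega_{r'/2}(p)\le\Omega .$$

*Accuracy.* At the first level, the initial precisions satisfy $\omega_{2^{J-1}r_0}(p)\le2^{1-J}\rho\sqrt d\le1$ by (5). We apply the previous paragraph to all rounds with $r'\ge r$. Later rounds only increase $p$, which cannot increase $\omega_r(p)$. The final precisions therefore satisfy $\omega_r(p)\le\Omega$, except with probability $JLde^{-J}$.

Together with (15), this gives $\|p\|_G^{1/2}\omega_r(p)\le\mu\sigma\Omega\le\mu$. In the last call to Solve, Lemma 2.1(b) applies with $\tau=r/r_0$ and $w=\tau\,\omega_r(p)\le\tau\Omega$. By (5), the total failure probability is at most $(JLd+1)e^{-J}\le\beta$. $\square$

**Remark 2.4.** Algorithm 1 solves $O(JN)$ convex programs in at most $2d$ variables. We assume that these are solved exactly.

### 2.1 Comparison with covariances fixed in advance

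Let $P$ be positive definite, not necessarily diagonal. A *step with precision $P$* releases either $\nabla F_D(z)+\mathcal N(0,P^{-1})$ or its implicit counterpart

$$\arg\min_{x\in\mathcal X}\Big\{F_D(x)+h(x)+\frac{(x-z)^TP^{-1}(x-z)}{2\eta}\Big\}+\mathcal N(0,\eta^2P).$$

The point $z$, the step size $\eta$ and the convex function $h$ may depend on earlier releases. Subgradients are chosen record by record. In both cases the step is charged $\max_{g\in G}g^TPg$ towards $\mu^2$.

**Proposition 1.** *Let $G=\mathcal X=[-1,1]^d$ and let $k$ be a positive integer. Suppose an algorithm accesses the data only through steps whose precisions $P_1,P_2,\dots$ are fixed in advance, with total charge $\mu^2$. Then there are datasets $D_\pm$ of size $k(d+1)$, with $\mu_*(D_\pm,k/2)\le5/k$, such that finding a $(k/2)$-minimiser with probability $2/3$ on both requires $\mu\ge\sqrt d/(3k)$.*

Appendix A.2 gives the proof. The failure of a fixed covariance comes from not knowing which coordinate needs the precision.

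## 3 From the privacy cost to privacy risk

Call $G$ *quadratically convex* if it is invariant under sign changes of the coordinates and the set $G^2=\{g\odot g:g\in G\}$ is convex (Donoho et al., 1990). Examples are the boxes $\prod_i[-S_i,S_i]$, which correspond to the coordinatewise sensitivities of Borovykh et al. (2023), products of Euclidean balls with one ball per layer, and weighted $\ell_q$ balls with $q\ge2$. For such sets, $\mu_*$ limits what any algorithm can achieve.

### 3.1 Membership attacks

The membership advantage of an algorithm is the largest total variation distance between its outputs on adjacent datasets. A $\mu$-GDP algorithm has relative entropy at most $\mu^2/2$ between these outputs, so by Pinsker's inequality its advantage is at most $\mu/2$. The converse is as follows.

**Proposition 2.** *Let $G$ be quadratically convex and let $\mu_*=\mu_*(D,r)\le1$. Put $\Lambda=C\log^{5/2}(2d)$ for a suitable absolute constant $C$. There is a family of datasets $D_t$, each obtained from $D$ by adding at most $d\Lambda/\mu_*$ records, such that:*

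*(a) $K_r(D_t)\subseteq K_{2r}(D)$, and hence $\mu_*(D_t,r)\le2\mu_*$;*

*(b) every algorithm that finds an $r$-minimiser with probability $2/3$ on each $D_t$ has membership advantage at least $\mu_*/(4\Lambda)$.*

Appendix A.3 gives the proof. The competing algorithm may be designed with full knowledge of $D$ and may use any mechanism, including non-diagonal or state-dependent noise. By (a), Algorithm 1 succeeds on the whole family with $\mu=2\kappa\mu_*$, provided this is at most $1$ and $n$ covers the added records. It is therefore optimal up to a factor $O(\kappa\Lambda)$, simultaneously for all such $D$ and $r$. The added records are a small fraction of the dataset when $|D|\gg d\Lambda/\mu_*$.

### 3.2 $(\epsilon,\delta)$-differential privacy

A $\mu$-GDP algorithm is $(\epsilon,\delta)$-DP for every $\delta\in(0,1)$ with

$$\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)} .$$

For Algorithm 1 this holds for all adjacent datasets, without a log-Sobolev inequality or any assumption on the privacy loss. Conversely, an $(\epsilon,\delta)$-DP algorithm has advantage at most $\epsilon+\delta$. For $\delta\le\epsilon$, the optimality statement thus carries over with an extra factor of order $\sqrt{\log(2/\delta)}$.

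## 4 Discussion on what influences the privacy cost

**Shape of the loss landscape.** Let $G=\prod_i[-S_i,S_i]$. Suppose $K_r$ is the ellipsoid given by a quadratic loss with Hessian $\mathsf H$, and put $h_i=(\mathsf H^{-1})_{ii}$. Then $\omega_r(p)^2\asymp r^{-1}\sum_ih_i/p_i$, and the Cauchy–Schwarz inequality gives

$$\mu_*(D,r)\asymp\frac1{\sqrt r}\sum_iS_i\sqrt{h_i},\qquad\text{attained up to constants by}\quad\Sigma_{ii}\propto\frac{S_i}{\sqrt{h_i}} .$$

When $\mathsf H$ is a multiple of the identity this is $\Sigma_{ii}\propto S_i$, the solution of the trace-constrained problem in Borovykh et al. (2023). In general, flat coordinates should receive less noise, and for a fixed gradient set a flatter landscape costs more privacy at the same accuracy.

Calibrating to the sensitivities alone, with $\Sigma_{ii}\propto S_i^2$, costs $r^{-1/2}(d\sum_iS_i^2h_i)^{1/2}$ up to constants. If $S_i\sqrt{h_i}=1/i$, this exceeds $\mu_*$ by a factor of order $\sqrt d/\log d$.

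**Size of the overhead.** For a nonsmooth loss, the response to a probe can fall on a different small set of coordinates each time, so a few probes do not reveal all the relevant ones. Step 3 of Lemma 2.2 handles this by smoothing, which costs a constant factor at each of the $L$ scales. Covering all scales requires $Q^L\ge d$, and each probe costs a power of $Q$. Balancing these two costs gives $e^{O(\sqrt{\log d})}$. The constants are large and have not been optimised, so the improvement over $\sqrt d$ is asymptotic.

## 5 Conclusion

For convex losses, the best diagonal noise covariance can be found from the private data at a subpolynomial increase in privacy cost. For per-coordinate and per-layer gradient bounds, the resulting algorithm is nearly optimal around every dataset. This confirms, in the convex setting, the closing speculation of Borovykh et al. (2023).

We leave open whether the overhead can be made polylogarithmic. We also do not know whether one can compete with full covariance matrices when $G$ is not quadratically convex.

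## A Proofs and auxiliary results

### A.1 Proof of Lemma 2.1

(a) Given $z_k$, the objective in (4) is $1/\eta_k$-strongly convex. An $s$-Lipschitz perturbation therefore moves $x_k$ by at most $s\eta_k$. The noise added to $x_k$ has standard deviation $\sigma\eta_k/2$. Each of the $J$ releases is thus $(2s/\sigma)$-GDP, and composition gives the claim.

(b) Normalise $\min H=0$. Let $\|y\|=\max\langle y,x-x'\rangle$ over $\tau$-minimisers $x,x'$. By (G2), with probability at least $1-e^{-J}$ we have $\|Z_k\|\le Jw$ for $1\le k<J$ and $|Z_J|\le J\sqrt{2d}$. We work on this event.

Comparing $x_0$ with a minimiser gives $H(x_0)\le\Gamma^2/(2\eta_0)=\theta/4$. Comparing $x_k$ with $x_{k-1}$ in (4) gives

$$H(x_k)\le H(x_{k-1})+\sigma\langle Z_k,x_k-x_{k-1}\rangle .$$

Let $\tau'=\max\{\tau,H(x_0),\dots,H(x_{J-1})\}$. As in (2), $\langle Z_k,x_k-x_{k-1}\rangle\le(\tau'/\tau)\|Z_k\|$. Summing, every $k$ satisfies

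$$H(x_k)\le\frac\tau4+\frac{\tau'}\tau\,\sigma J^2w\le\frac{\tau+\tau'}4 .$$

This forces $\tau'=\tau$, so $H(x_{J-1})\le\tau/2$. The output lies within $\eta_J\sigma|Z_J|$ of $x_{J-1}$, which changes $H$ by at most $2^{1-J}\Gamma^3J\sqrt{2d}/\theta\le\theta/2$. $\square$

### A.2 Proof of Proposition 1

Averaging $g^TP_tg$ over $g\in\{\pm1\}^d$ shows that $\sum_t\operatorname{Tr}P_t\le\mu^2$. Some coordinate $i$ therefore has $\sum_t(P_t)_{ii}\le\mu^2/d$.

Let $D_\pm$ consist of $k$ records $\pm x_i$ and $kd$ records $\sum_{j\ne i}|x_j|$. On $K_{k/2}(D_\pm)$ we have $|x_i\pm1|\le1/2$ and $\sum_{j\ne i}|x_j|\le1/(2d)$. Take $p_i=1$ and $p_j=1/d$ for $j\ne i$. Then $\|p\|_G\le2$ and

$$\omega_{k/2}(p)\le\frac2k\Big(\frac12+\frac{\mathbb E\max_j|Z_j|}{\sqrt d}\Big)\le\frac3k,$$

so $\mu_*(D_\pm,k/2)\le5/k$.

The two losses differ by $2kx_i$. Given the earlier releases, the two laws of step $t$ have relative entropy at most $2k^2(P_t)_{ii}$. For implicit steps this follows from strong convexity, as in Appendix A.1. By the chain rule and Pinsker's inequality, the outputs are within total variation distance $k\mu/\sqrt d$. The two sets of $(k/2)$-minimisers are disjoint, so success on both requires $k\mu/\sqrt d\ge1/3$. $\square$

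### A.3 Proof of Proposition 2

We use two published inequalities.

- *Pisier's inequality* (Pisier, 1989, Chapter 2). Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $X$ be a function of $Z$ with $\|X\|\le1$, and let $A=\mathbb E[XZ^T]$. Then $\mathbb E\|AZ\|\le C_0\log(2d)$ for an absolute constant $C_0$.
- *The Rogers–Shephard inequality* (1957). For a compact convex $T\subset\mathbb R^k$, $\operatorname{vol}(T-T)\le4^k\operatorname{vol}(T)$.

Let $p$ attain (3) with $\|p\|_G=1$, and work in $(p,r)$-coordinates. The gradient set becomes $\tilde G=\sqrt p\odot G$. Let $X\in K_1-K_1$ be the gradient of $\|\cdot\|_*$ at $Z$, and let $A=\mathbb E[XZ^T]$. This matrix is the Hessian at $0$ of the convex function $y\mapsto\mathbb E\|y+Z\|_*$. It is therefore symmetric and positive semidefinite, and $\operatorname{Tr}A=\mu_*$.

*Step 1: a distribution on gradients.* The derivative of $\omega_r$ in $p_i$ is $-A_{ii}/(2p_i)$. Optimality of $p$ gives

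$$\sum_i\frac{A_{ii}}{\mu_*p_i}\,p_i'\le\|p'\|_G\qquad\text{for all }p'\ge0 .$$

The set $G^2$ is compact, convex and closed under decreasing coordinates within $\mathbb R_+^d$. By separation, $(A_{ii}/(\mu_*p_i))_i\in G^2$. Thus every vector with entries $\pm\sqrt{A_{ii}/\mu_*}$ lies in $\tilde G$.

Following the rounding in Nesterov (1998), let $Y\sim\mathcal N(0,A)$ and $g_i=\sqrt{A_{ii}/\mu_*}\,\operatorname{sign}(Y_i)$. The degree-one Hermite component of $g$ is $\sqrt{2/(\pi\mu_*)}\,Y$. Hence

$$W:=\mathbb E[gg^T]\succeq\frac{2A}{\pi\mu_*}.$$

*Step 2: a projection of large volume.* Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $A$. Since they sum to $\mu_*$, some $k$ has $k\ell_k\ge\mu_*/(1+\log d)$. Let $R$ be a $k\times d$ matrix whose rows are independent copies of $g$. By the Cauchy–Binet formula, $\mathbb E\det(RA^2R^T)$ equals $k!$ times the $k$th elementary symmetric function of the eigenvalues of $AWA$. Some realisation of $R$ therefore satisfies

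$$\det(RA^2R^T)\ge k!\Big(\frac{2\ell_k^3}{\pi\mu_*}\Big)^k .$$

Fix this $R$. The vector $RAZ$ has density at most $\det(RA^2R^T)^{-1/2}$. By Pisier's and Markov's inequalities, it lies in $2C_0\log(2d)\,R(K_1-K_1)$ with probability at least $1/2$. The Rogers–Shephard inequality then gives

$$k\operatorname{vol}(RK_1)^{1/k}\gtrsim\frac{(k\ell_k)^{3/2}}{\sqrt{\mu_*}\,\log(2d)}\gtrsim\frac{\mu_*}{\log^{5/2}(2d)} .$$

*Step 3: a projection with long chords.* Let $V$ be the maximum of $k\operatorname{vol}(RK_1)^{1/k}$ over $1\le k\le d$ and all $k\times d$ matrices $R$ with rows in $\tilde G$. Suppose it is attained with $k_0$ rows, and put $a=V/(2k_0)$.

Now choose $k$ and $R$ afresh to maximise $\operatorname{vol}(RK_1)/a^k$, where $k=0$ is allowed and has value $1$. The maximum is at least $2^{k_0}$, so $k\ge1$. It is also at most $(2k_0/k)^k$. These bounds force $k\ge k_0/2$, and hence $ka\ge V/4$.

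Put $T=RK_1$, and let $T_{-j}$ be its projection along coordinate $j$. Deleting row $j$ cannot increase the maximised ratio, so

$$\operatorname{vol}_k(T)\ge a\operatorname{vol}_{k-1}(T_{-j}). \tag{16}$$

*Step 4: the datasets.* Let $g^1,\dots,g^k$ be the rows of $R$, and put $b=\lceil64/(ka)\rceil$. By Steps 2 and 3, $b\le\Lambda/\mu_*$ if $C$ is large enough. For $t\in T$, form $D_t$ by adding to $D$, for each $j$, $b$ copies of the record $|\langle g^j,x\rangle-t_j|$. The loss becomes

$$F_t(x)=F(x)+b\sum_j|\langle g^j,x\rangle-t_j| .$$

Since $t\in RK_1$, we have $\min F_t\le1$. Every $1$-minimiser $x$ thus has $F_t(x)\le2$, and (a) follows from (2). Such an $x$ also has $|\langle g^j,x\rangle-t_j|\le a/8$ for all but at most $16/(ab)\le k/4$ indices $j$.

Draw $t$ uniformly from $T$, and let $\hat x$ be the output of a successful algorithm on $D_t$. By the last observation, some $j$ satisfies

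$$\mathbb P\big(|\langle g^j,\hat x\rangle-t_j|\le a/8\big)\ge\tfrac23\cdot\tfrac34=\tfrac12 .$$

Now remove the $b$ records with index $j$. The dataset no longer depends on $t_j$, so by (16) the same probability is at most

$$\frac a4\cdot\frac{\operatorname{vol}_{k-1}(T_{-j})}{\operatorname{vol}_k(T)}\le\frac14 .$$

Thus $b$ removals change a probability by at least $1/4$, and the membership advantage is at least $1/(4b)\ge\mu_*/(4\Lambda)$. $\square$
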